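# Finite-time blow-up of neural Stein critics under $L^2$-regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A neural Stein critic compares data with a model distribution by maximizing a Stein discrepancy under an $L^2$ penalty of weight $\lambda$. On the population loss, gradient flow exists for all time, and a larger $\lambda$ holds the network near its initialization for longer. We show that this guarantee has no finite-sample counterpart: on the empirical loss, the parameters can reach infinity in finite time. For wide two-layer networks with a rectified power activation and Gaussian hidden weights, this happens for every sample, every $\lambda$ and every staging of $\lambda$, and the lifetime of the flow tends to zero with the width. For deep networks of fixed size, strong regularization is itself a sufficient condition for divergence. With the Swish activation, one hidden layer never blows up, while two hidden layers do so from large random initializations. Finally, an explicit example satisfying the assumptions of Repasky, Cheng and Xie has lifetime $O(\sqrt n)$ on $n$ samples, whatever the weight. Their requirement $n\gtrsim\lambda^2$ is therefore necessary up to a log factor.

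**Keywords:** Stein Discrepancy, Score Matching, Lazy Training, Gradient Flow, Finite-time Blow-up

## 1 Introduction

The Stein discrepancy measures how far a sample lies from a model density using only the score of the model. It can be computed by training a neural network, the critic, under an $L^2$ penalty [7, 8]. The resulting loss involves both the values and the divergence of the network at the samples. Implicit score matching [9] is a special case.

Repasky, Cheng and Xie [17] observed that the penalty weight $\lambda$ acts as the scaling parameter of lazy training [3], and they proposed to decrease it in stages. On the population loss, they prove that the parameters move by $O(\sqrt{t/\lambda})$ in time $t$. On the empirical loss, they prove the same bound up to a time of order $\lambda$, but only if the sample size $n$ is at least of order $\lambda^2$. This condition is surprising, since it asks for more data when the regularization is stronger. Nothing like it is needed in least-squares regression.

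In this paper, we show that the condition reflects a real obstruction: the training dynamic can cease to exist after a time that does not grow with $\lambda$.

The empirical loss is unbounded below, but this alone does not explain the phenomenon. A linear model on the same loss exists for all time, and a nonlinear model might stop at a local minimum. Moreover, for a homogeneous network the penalty has twice the degree of the Stein term. The loss therefore tends to $+\infty$ along every ray, except those on which the critic vanishes at all $n$ samples. We must show that the flow finds these exceptional directions and accelerates along them.

Our contributions are the following.

1. For wide two-layer networks with a rectified power activation, we prove blow-up for every weight and every staging (Theorem 3.5).
2. For a general class of deep networks, we prove that every sufficiently large weight leads to divergence, at a speed bounded below independently of the weight (Theorem 3.7). For Swish networks, finite-time blow-up first becomes possible at two hidden layers, the depth used in [17] (Theorem 3.8).
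3. Under the assumptions of [17], we show that the longest training time that can be guaranteed by any choice of weights is $\sqrt n$, up to a log factor (Theorem 4.1).

### 1.1 Related works

For the square loss, the range of validity of the Neural Tangent Kernel (NTK) approximation was determined in [2], sharpening [3]. Both analyses bound the motion of the parameters using a lower bound on the loss. The same bound excludes blow-up, although the parameters may diverge in infinite time [1].

The instability of empirical score matching is known. It is usually treated by penalizing derivatives [11] or a kernel norm [20]. Rectified powers were proposed as differentiable activations for score estimation in [18]. We know of no earlier proof of finite-time blow-up for the penalized loss.

The closest dynamical result is in [12], where training near a small initialization is approximated by gradient ascent on a homogeneous function. That auxiliary flow can blow up when the degree exceeds two. It corresponds to $\lambda=0$ here, where the competing term of higher degree is absent.

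Our tools have several precedents. The blow-up criterion is a variant of Levine's concavity method [14]. It tracks the loss divided by a power of the norm, as do the proof of the gradient conjecture [13] and the analyses of normalized margins in [10, 15]. Our use of o-minimal geometry follows the approach of [10, 13]. The similarity variables in the appendix are those of Giga and Kohn [6], and the shooting argument there is of Ważewski's type [21]. The conservation laws between layers are standard [5].

### 1.2 Notation

We write $\|\cdot\|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the norm of $L^2(p)$. The symbol $\partial_1$ is the derivative in the first input coordinate, $\tilde x=(x,1)$, and $z_+=\max\{z,0\}$. Positive constants $c,C$ may change from line to line. They never depend on the regularization schedule.

## 2 Background

### 2.1 The $L^2$ Stein critic

Let $p$ be the data density and $q$ the model density on $\mathbb R^d$, with scores $s_p$ and $s_q$. The Stein operator is $T_qf=s_q\cdot f+\nabla\cdot f$. Given distinct samples $x_1,\dots,x_n$ and a network $f(\cdot,\theta):\mathbb R^d\to\mathbb R^d$, define

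$$S(\theta)=\frac1n\sum_{i=1}^nT_qf(x_i,\theta),\qquad F(\theta)=\frac1{\sqrt n}\big(f(x_i,\theta)\big)_{i\le n}\in\mathbb R^{nd}.$$

The empirical loss of [17] is $\hat L_\lambda=-H_\lambda$, where

$$H_\lambda=S-\tfrac\lambda2\|F\|^2 .$$

The aim of training is $\lambda f\approx f^*:=s_q-s_p$. In Section 3 the samples are fixed, constants may depend on them, and the vectors $s_q(x_i)$ are arbitrary. Setting these vectors to zero gives score matching.

All our networks are $C^3$ and have a linear output layer initialized at zero, so that $f(\cdot,\theta(0))=0$ as in [17].

### 2.2 Staged training and its lifetime

A *schedule with floor* $\underline\lambda>0$ is a non-increasing function $\lambda:[0,\infty)\to[\underline\lambda,\infty)$. This includes constant weights and the staging of [17]. Our bounds hold for all schedules simultaneously, so they also cover adaptive staging. The training dynamic is

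$$\dot\theta(t)=\nabla H_{\lambda(t)}(\theta(t)).\tag{1}$$

Its *lifetime* $t_*\in(0,\infty]$ is the end of its maximal interval of existence. Define the dissipation $J(t)=\int_0^t\|\dot\theta\|^2$. By (1), $J(t)=S(\theta(t))-\frac12\int_0^t\lambda\,d\|F\|^2$. Cauchy–Schwarz, integration by parts and the monotonicity of $\lambda$ give

$$\frac{\|\theta(t)-\theta(0)\|^2}{t}\le J(t)\le H_{\lambda(t)}(\theta(t)).\tag{2}$$

For the population loss with constant weight, the right side is at most $\|f^*\|_p^2/(2\lambda)$, and blow-up is impossible [17, Proposition 4.5]. For the empirical loss, $t_*<\infty$ implies $\|\theta(t)\|\to\infty$. By (2), the loss then tends to $-\infty$ and $\sum_i\nabla\cdot f(x_i)\to\infty$.

### 2.3 Definable networks

We call a function *definable* if it belongs to a fixed o-minimal structure on the real field. One such structure contains every network built from rectified powers, tanh, softplus, Swish and GELU [19]. We use three facts from [4].

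- Derivatives of definable functions are definable.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is $C^1$ and monotone for large arguments.

Semialgebraic families have semialgebraic selections. A nonzero semialgebraic curve has a Puiseux expansion at infinity, which can be differentiated term by term.

## 3 Theory of blow-up

The arguments have two parts. First, the dissipation becomes large relative to the parameter norm. Second, a gradient inequality shows that the flow cannot recover from such a state. The proofs are in Section 6 and Appendix A.

### 3.1 A criterion for divergence

**Lemma 3.1.** *Let $0<b\le\beta$ and $C_0>0$. Suppose that for all $\theta$ and all $\lambda\ge\underline\lambda$,*

$$H_\lambda(\theta)>C_0(1+\|\theta\|)^b\quad\Longrightarrow\quad(1+\|\theta\|)\,\|\nabla H_\lambda(\theta)\|\ge\beta H_\lambda(\theta).\tag{3}$$

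*Consider a schedule with floor $\underline\lambda$. Suppose that at some $t_1<t_*$ we have $1+\|\theta(t_1)\|\le R_1$ and $J(t_1)\ge J_1>C_0R_1^b$.*

*(i) If $\beta>2$, then $t_*\le t_1+R_1^2/(\beta(\beta-2)J_1)$.*

*(ii) If $\beta<2$, then $J(t)\ge J_1\big(1+\beta(2-\beta)J_1(t-t_1)/R_1^2\big)^{\beta/(2-\beta)}$ for $t_1\le t<t_*$.*

The initial dissipation comes from a part of the gradient that the penalty cannot affect. Write $f=Ah(x,\vartheta)$, with output matrix $A$ and hidden parameters $\vartheta$. An output bias is a constant coordinate of $h$. The gradient in the first row of $A$ is

$$\frac1n\sum_i\partial_1h(x_i)+\frac1n\sum_i\big(s_q(x_i)-\lambda f(x_i)\big)_1\,h(x_i).\tag{4}$$

We call $h$ *nondegenerate* if the $n+1$ vectors $h(x_1),\dots,h(x_n)$ and $\sum_i\partial_1h(x_i)$ are linearly independent. In that case the norm of (4) has a positive lower bound, uniformly in $A$ and $\lambda$, and locally uniformly in $\vartheta$.

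**Lemma 3.2.** *Let the activation $\sigma$ be locally Lipschitz and not a polynomial, with $\sigma'$ of polynomial growth.*

*(i) If $\sigma$ is $C^1$, there are $\omega_0,\dots,\omega_n\in\mathbb R^{d+1}$ such that $(\sigma(\omega_l\cdot\tilde x))_{l=0}^n$ is nondegenerate.*

*(ii) If $\sigma$ is analytic, consider a fully connected network with i.i.d. Gaussian hidden weights and biases and all widths at least $n+1$. Its last hidden layer is almost surely nondegenerate.*

*(iii) If $\sigma(z)=z_+$, consider such a network with centered Gaussian parameters and biases in the first layer only. Its last hidden layer is nondegenerate with probability tending to one as the widths tend to infinity.*

### 3.2 Wide networks with any regularization weight

Fix an integer $k\ge4$, let $D=k+1$, and consider

$$f(x,\theta)=\sum_{j=1}^ma_j\,(w_j\cdot\tilde x)_+^k,\qquad a_j\in\mathbb R^d,\quad w_j\in\mathbb R^{d+1}.\tag{5}$$

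Both layers are trained. Initially $a_j=0$, and $w_1,w_2,\dots$ are i.i.d. $\mathcal N(0,\alpha^2I)$ for an arbitrary fixed $\alpha>0$.

The first proposition gives (3) with constants that do not depend on the width.

**Proposition 3.3.** *There are $\beta>2$ and $C_1$ such that, for all $m$, $\theta$ and $\lambda>0$,*

$$H_\lambda(\theta)>C_1\lambda^{-(1-2/D)}\|\theta\|^2\quad\Longrightarrow\quad\|\theta\|\,\|\nabla H_\lambda(\theta)\|\ge\beta H_\lambda(\theta).$$

Since $\|\theta(0)\|^2$ is of order $m$, we need the dissipation to exceed a large multiple of $m$. The next proposition shows that this happens almost immediately.

**Proposition 3.4.** *Almost surely, the following holds for all $\underline\lambda,\tau,B>0$. When $m$ is large enough, every schedule with floor $\underline\lambda$ has either $t_*\le\tau$ or $J(\tau)>Bm$.*

The growth is driven by neurons in the tail of the initial distribution. The difficulty is that the penalty might react quickly enough to stop each of them. A monotonicity formula shows that the force exerted by the penalty is nearly constant on suitable short intervals, and such a force cannot stop enough neurons.

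Combining the two propositions with Lemma 3.1 gives our main theorem.

**Theorem 3.5.** *Fix any distinct samples and any $\underline\lambda>0$. Almost surely, the network (5) satisfies*

$$\sup_{\lambda(\cdot)}\,t_*\longrightarrow0\qquad\text{as }m\to\infty,$$

*where the supremum is over all schedules with floor $\underline\lambda$. In particular, once the network is wide enough, training blows up in finite time under all of these schedules.*

*Remark 3.1 (Time scales).* The NTK of (5) is of order $m$, so kernel learning takes time of order $1/(\lambda m)$. The theorem does not exclude a good critic obtained by stopping then. On the population loss, the total displacement at time $t$ is $O(\sqrt{t/\lambda})$ at every width. If (5) is multiplied by $m^{-1/2}$, the theorem becomes $t_*=o(\sqrt m)$ for schedules with floor $\underline\lambda\sqrt m$.

### 3.3 Deep networks with large regularization weight

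We now fix the network and let $\lambda$ be large, which is the regime analyzed in [17].

**Assumption 1.** The network is definable, and it is positively homogeneous of integer degree $D\ge1$ in some subset of its parameters.

The output layer always gives $D=1$. If the last hidden layer has activation $z_+^k$ and there is no output bias, the last two layers give $D=k+1$, whatever layers precede them.

**Proposition 3.6.** *Under Assumption 1, let $\beta>0$ be rational, $\kappa=(1-\beta/D)_+$ and $\underline\lambda>0$. There is $C_2$ such that, for all $\theta$ and $\lambda\ge\underline\lambda$,*

$$H_\lambda(\theta)>C_2\lambda^{-\kappa}(1+\|\theta\|)^\beta\quad\Longrightarrow\quad(1+\|\theta\|)\,\|\nabla H_\lambda(\theta)\|\ge\beta H_\lambda(\theta).$$

When $\beta<D$, the threshold tends to zero as $\lambda$ grows. The dissipation supplied by (4) does not.

**Theorem 3.7.** *Suppose Assumption 1 holds and $h$ is nondegenerate at initialization.*

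*(i) For each $\epsilon\in(0,1)$, there are $\lambda_0,T,c>0$ such that every schedule with floor $\lambda_0$ satisfies*

$$\hat L_{\lambda(t)}(\theta(t))\le-c\,t^{1-\epsilon}\qquad\text{for }T\le t<t_* .$$

*Consequently, $\theta(t)$ leaves any given ball within a time bounded independently of the schedule.*

*(ii) If $D\ge3$, there are $\lambda_0,T>0$ such that $t_*\le T$ for every schedule with floor $\lambda_0$.*

By Lemma 3.2(ii), part (i) applies almost surely to tanh and Swish networks of any depth and of width at least $n+1$, at any initialization scale.

### 3.4 The role of depth for the Swish activation

**Assumption 2.** The activation $\sigma$ is smooth and definable, $\sigma(z)-z_+$ is bounded, and $\sigma'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$.

Swish, softplus and GELU satisfy this assumption. Consider a fully connected network with $L$ hidden layers and all weights and biases trained. Initialize its hidden parameters at $\alpha\vartheta_0$, where $\vartheta_0$ is standard Gaussian.

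**Theorem 3.8.** *Suppose Assumption 2 holds.*

*(i) If $L=1$, then $t_*=\infty$ for every width, every $\alpha\vartheta_0$ and every schedule.*

*(ii) If $L\ge2$, the following holds with probability tending to one as the widths grow. For each $\underline\lambda>0$, there are $\alpha_0$ and $C$ such that*

$$t_*\le C\alpha^{1-L}$$

*for all $\alpha\ge\alpha_0$ and all schedules with floor $\underline\lambda$. The constants may depend on the widths and on $\vartheta_0$.*

## 4 Application to the lazy-training guarantee

We recall the guarantee of [17, Lemma 4.8], on which the finite-sample theory of that paper rests. Its Assumptions 1–5 bound the network and its derivatives on a parameter ball of radius $r$, control the scores, and impose a uniform law of large numbers. Suppose that law has the best allowed exponent $1/2$, and let $\lambda\ge1$. Then, with high probability,

$$n\ge C\lambda^2\log n\quad\Longrightarrow\quad\theta(t)\text{ stays in the ball for all }t\le\frac{r^2\lambda}{4\|f^*\|_p^2}.\tag{6}$$

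**Theorem 4.1.** *There are fixed densities $p\ne q$ on $\mathbb R$ and, for each $n$, a network with $O(n^3)$ parameters that has the following properties.*

*(i) Assumptions 1–5 of [17] hold with $r=1$, exponent $1/2$ and constants independent of $n$. The top eigenvalue of the initial NTK is at least $1$, and $f^*$ lies within $O(n^{-6})$ of its eigenspace.*

*(ii) With probability tending to one as $n\to\infty$, every locally bounded measurable weight $\lambda(t)\ge0$, monotone or not, gives*

$$t_*\le C\sqrt n,\qquad\text{and}\qquad\|f(\cdot,\theta(t))\|_p\to\infty\ \text{ as }t\uparrow t_* .$$

Thus the conclusion of (6) fails when $n$ is large and $n\le c\lambda^2$. In the other direction, (6) with $\lambda\asymp\sqrt{n/\log n}$ guarantees a lifetime of order $\sqrt{n/\log n}$. No choice of weights can improve this guarantee by more than a factor of order $\sqrt{\log n}$.

## 5 Discussion

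The empirical $L^2$ penalty controls the values of a critic at the samples, while the Stein term also rewards its derivatives there. In a kernel model, the remaining freedom produces a linear drift. We have shown that in a nonlinear network it can produce a singularity, which neither increasing nor staging the weight removes. Adding a positive multiple of $\sum_i(\nabla\cdot f(x_i))^2$, in the spirit of [11], bounds the loss below and so restores global existence.

Several questions remain open. The width threshold in Theorem 3.5 and the constants $\lambda_0,\alpha_0$ come from compactness and definability, and they are not explicit. For Swish networks at a default initialization scale and large $\lambda$, we prove divergence but not that it occurs in finite time. We prove divergence of the $L^2(p)$ error only in Theorem 4.1. Finally, all results concern continuous time, and it would be useful to know how the singularity appears under mini-batch and adaptive optimizers.

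## 6 Proofs

### 6.1 Proofs in Sections 3.1–3.2

**Proof of Lemma 3.1.** Let $R(t)=R_1+\int_{t_1}^t\|\dot\theta\|\ge1+\|\theta(t)\|$. As long as $J>C_0R^b$, (2) and (3) give

$$\dot R=\|\nabla H_\lambda\|\ge\beta J/R,\qquad\dot J=\dot R^2\ge\beta J\dot R/R .$$

Thus $J/R^\beta$ is non-decreasing, and so is $J/R^b$. The condition $J>C_0R^b$ therefore persists until $t_*$.

With $z=R/R_1$, we obtain $J\ge J_1z^\beta$ and $\dot z\ge\beta J_1R_1^{-2}z^{\beta-1}$. Both claims follow by integration, since $z$ is finite before $t_*$. ∎

For the network (5), write $\zeta_j=(a_j,w_j)$. For $\mathbf r=(\mathbf r_i)_{i\le n}\in\mathbb R^{nd}$, define $G_{\mathbf r}(a,w)=a\cdot g_{\mathbf r}(w)$, where

$$g_{\mathbf r}(w)=\frac1n\sum_i\Big[\nabla_x(w\cdot\tilde x)_+^k\big|_{x=x_i}+\big(s_q(x_i)-\sqrt n\,\mathbf r_i\big)(w\cdot\tilde x_i)_+^k\Big].$$

The function $G_{\mathbf r}$ is $C^2$, semialgebraic, homogeneous of degree $D$, and affine in $\mathbf r$. We have $\nabla_{\zeta_j}H_\lambda=\nabla G_{\mathbf r}(\zeta_j)$ at $\mathbf r=\lambda F(\theta)$. Hence all neurons solve the same equation

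$$\dot\zeta=\nabla G_{\mathbf r(t)}(\zeta),\tag{7}$$

driven by the force $\mathbf r(t)=\lambda(t)F(\theta(t))$.

**Proof of Proposition 3.3.** Since $H_\lambda(\theta)=\lambda^{-1}H_1(\lambda^{1/D}\theta)$, we may take $\lambda=1$ and write $H=H_1$. Let

$$Z=\sum_j\|\zeta_j\|^D\le\|\theta\|^D,\qquad\Gamma=\sum_j\|\zeta_j\|\,\|\nabla_{\zeta_j}H\|\le\|\theta\|\,\|\nabla H\|.$$

It suffices to find $\beta>2$ and $C_1$ such that $H>C_1Z^{2/D}$ implies $\Gamma\ge\beta H$.

*Reduction to bounded width.* Fix $\theta$ and $\mathbf r=F(\theta)$. The vector $(S,F,Z,\Gamma)\in\mathbb R^{nd+3}$ is a sum over neurons of a function homogeneous of degree $D$. By Carathéodory's theorem for cones, it is a nonnegative combination of at most $nd+3$ summands. The coefficients can be absorbed by rescaling those neurons. The new network has the same $F$, hence the same $\mathbf r$, and the same $H,Z,\Gamma$. We may therefore assume $m=nd+3$.

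*Bounded width.* If the claim fails, there is a semialgebraic curve $\theta(u)$, $u\ge1$, on which

$$H>uZ^{2/D},\qquad\Gamma<(2+1/u)H .$$

Since $H\le S\le CZ$, both $Z$ and $H$ tend to infinity. Discard the neurons that are eventually zero. Puiseux expansions give $H\sim cu^e$ and $\|\zeta_j\|\sim c_ju^{e_j}$, with

$$uH'/H\to e,\qquad u\|\zeta_j'\|/\|\zeta_j\|\to|e_j| .$$

Let $\bar e=\max_je_j>0$. The inequality $H>uZ^{2/D}$ gives $e\ge1+2\bar e$.

By Euler's identity, $D\,|H-\frac12\|F\|^2|=|\theta\cdot\nabla H|\le\Gamma\le3H$, so $\|F\|\le C\sqrt H$. A neuron with $e_j<0$ therefore contributes at most $C\|\zeta_j\|^D(1+\|F\|)=o(H)$ to

$$uH'=\sum_j\nabla_{\zeta_j}H\cdot u\zeta_j' .$$

The other neurons contribute at most $(\bar e+o(1))\Gamma$. Hence $e\le2\bar e$, a contradiction. ∎

**Proof of Proposition 3.4.** Work on the almost sure event that the empirical law of the initial weights converges weakly to the Gaussian law. Suppose that, along a sequence of widths and schedules, $t_*>\tau$ and $J(\tau)\le Bm$. Constants below do not depend on $m$.

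*Step 1: the force is bounded in $L^2$.* Take $\omega_0,\dots,\omega_n$ from Lemma 3.2(i). By nondegeneracy there is $\epsilon>0$ such that, whenever $\|v_l-\omega_l\|\le2\epsilon$ for all $l$,

$$\sum_l\|g_{\mathbf r}(v_l)\|^2\ge c(1+\|\mathbf r\|^2),\qquad\sum_l\|g_{\mathbf r}(v_l)-g_{\mathbf r'}(v_l)\|^2\ge c\|\mathbf r-\mathbf r'\|^2.\tag{8}$$

For some $\pi_0>0$ and all large $m$, at least $\pi_0m$ neurons start within $\epsilon$ of each $\omega_l$. Let $t_0=\min\{\tau,\pi_0\epsilon^2/B\}$ and $t\le t_0$.

Each of these groups contains a neuron with $\int_0^t\|\dot\zeta_j\|^2\le J(t)/(\pi_0m)$. By Cauchy–Schwarz, this neuron moves by at most $\epsilon$ up to time $t$. Since $\dot a_j=g_{\mathbf r}(w_j)$, (8) gives

$$\int_0^t(1+\|\mathbf r\|^2)\le CJ(t)/m\le C.\tag{9}$$

*Step 2: a monotonicity formula.* Let $a=(a_j)$, $w=(w_j)$ and $I(t)=\int_0^tJ$. Since $a(0)=0$,

$$X(t):=\int_0^t\Big(\big\|\dot a(u)-\tfrac{a(t)}t\big\|^2+\|\dot w(u)\|^2\Big)du=J(t)-\frac{\|a(t)\|^2}t .$$

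The network is linear in $a$, so $\frac d{dt}\|a\|^2=2H_\lambda-\|\mathbf r\|^2/\lambda$. By (2) and (9), $\|a(t)\|^2\ge2I(t)-C$. Therefore $X/t^2\le(I/t^2)'+C/t^3$, and for $0<\delta<t_0$,

$$\frac{I(\delta)}{\delta^2}+\int_\delta^{t_0}\frac{X(t)}{t^2}\,dt\le\frac{Bm}{t_0}+\frac C{\delta^2}.\tag{10}$$

Let $\bar{\mathbf r}_t$ be the mean of $\mathbf r$ on $[0,t]$, and let $V(t)=\int_0^t\|\mathbf r-\bar{\mathbf r}_t\|^2$. In each group, choose a neuron whose contribution $X_j$ to $X(t)$ is at most $X(t)/(\pi_0m)$. It satisfies $\|w_j(u)-w_j(0)\|^2\le tX_j\le\epsilon^2$ for $u\le t$.

On the relevant balls, $g_{\mathbf r}$ has Lipschitz constant $C(1+\|\mathbf r\|)$. By (9), the function $u\mapsto g_{\mathbf r(u)}(w_j(0))$ is then within squared $L^2(0,t)$ distance $CX_j$ of the constant $a_j(t)/t$. The same bound holds with its mean $g_{\bar{\mathbf r}_t}(w_j(0))$ in place of that constant. The second inequality in (8) gives

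$$V(t)\le CX(t)/m.\tag{11}$$

*Step 3: the limiting force.* By (9), a subsequence of the forces $\mathbf r^{(m)}$ converges weakly in $L^2(0,t_0)$. From now on, $\mathbf r$ and $V$ refer to the limit.

Divide (10) by $m$ and let $m\to\infty$ with $\delta$ fixed. Using (9), (11), the bound $J(\delta/2)\le2I(\delta)/\delta$, weak lower semicontinuity and Fatou's lemma, we get

$$\int_0^{\delta/2}\|\mathbf r\|^2\le C\delta,\qquad\int_\delta^{t_0}\frac{V(t)}{t^2}\,dt\le C\qquad\text{for all }\delta<t_0 .$$

Hence there are times $t_l\downarrow0$ with $V(t_l)/t_l\to0$, along which the means converge to some $\bar{\mathbf r}$. In particular, $t_l^{-1}\int_0^{t_l}\|\mathbf r-\bar{\mathbf r}\|\to0$.

By (8), $g_{\bar{\mathbf r}}\not\equiv0$. Let $\eta$ be the constant of Lemma A.1 for $\bar{\mathbf r}$. By the Hardy–Littlewood maximal inequality [16], the condition

$$\int_{s-\delta}^s\|\mathbf r-\bar{\mathbf r}\|\le\eta\delta\qquad\text{for all }0<\delta\le s\tag{12}$$

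fails only for a set of $s\in(0,t_l)$ of measure $o(t_l)$. So it holds for some $s\in(0,t_0)$.

*Step 4: contradiction.* Take $W,U,t',t'',\Delta$ from Lemma A.1. Let $U'$ be open with compact closure in $U$. Along the solutions $\zeta$ of (7) that start in $\{0\}\times U'$, weak convergence gives

$$\int_0^t(\nabla G_{\mathbf r^{(m)}}-\nabla G_{\mathbf r})(\zeta)\to0,$$

uniformly in $t\le t''$ and in the starting point. By Grönwall's inequality and (9), the solutions driven by $\mathbf r^{(m)}$ converge uniformly to them.

For large $m$, every neuron starting in $U'$ thus moves by more than $\Delta$ between $t'$ and $t''$. It contributes at least $\Delta^2/(t''-t')$ to $J(\tau)$. Let $c_W>0$ be the minimum of the Gaussian density on $W$. Letting $m\to\infty$ and then $U'\uparrow U$ gives

$$c_W\operatorname{vol}(U)\,\Delta^2/(t''-t')\le B .$$

By Lemma A.1, the left side can be made arbitrarily large. ∎

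**Proof of Theorem 3.5.** Almost surely $\|\theta(0)\|^2\le Cm$ for large $m$. Fix a small $\tau$ and apply Proposition 3.4 with $B=1/\tau$. If $t_*>\tau$, then $J_1:=J(\tau)>m/\tau$. By (2),

$$1+\|\theta(\tau)\|\le R_1:=C\sqrt{\tau J_1},$$

with $C$ independent of $\tau$ and $m$. So $J_1/R_1^2=1/(C^2\tau)$, which exceeds $C_1\underline\lambda^{-(1-2/D)}$ when $\tau$ is small.

Proposition 3.3 gives (3) with $b=2$. Lemma 3.1(i) then yields $t_*\le\tau+C^2\tau/(\beta(\beta-2))$. Since $\tau$ can be arbitrarily small, the theorem follows. ∎

### 6.2 Proofs in Sections 3.3–3.4

**Proof of Proposition 3.6.** Write $\rho=1+\|\theta\|$ and $H=H_\lambda(\theta)$. We show that $Q=\lambda^\kappa H/\rho^\beta$ is bounded on the definable set

$$\mathcal B=\{(\theta,\lambda):\ \lambda\ge\underline\lambda,\ H>0,\ \rho\|\nabla H\|\le\beta H\}.$$

Let $\nu=\lambda\|F\|^2/(2H)\ge0$. Euler's identity in the homogeneous parameters gives $DH|1-\nu|\le\rho\|\nabla H\|$. Hence $\kappa\le\nu\le1+\beta/D$ on $\mathcal B$.

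If $Q$ is unbounded, there is a definable curve $(\theta(u),\lambda(u))$ in $\mathcal B$ with $Q\ge u$. Put $\omega=\theta/\rho$, so that $\|\omega\|<1$. For large $u$, the functions $\rho$, $\lambda$ and the coordinates of $\omega$ are $C^1$ and monotone. We have

$$\|\theta'\|\le|\rho'|+\rho\|\omega'\|,\qquad H'=\nabla H\cdot\theta'-\nu H\lambda'/\lambda .$$

It follows that

$$(\log Q)'\le\beta\|\omega'\|+\beta\,\frac{|\rho'|-\rho'}\rho+(\kappa-\nu)\frac{\lambda'}\lambda .$$

The first term is integrable, because $\omega$ has bounded monotone coordinates. The second vanishes if $\rho$ increases and is integrable otherwise. The third is nonpositive if $\lambda$ increases, and is integrable otherwise because $\lambda\ge\underline\lambda$. Thus $Q$ is bounded along the curve, a contradiction. ∎

**Proof of Theorem 3.7.** By (4), there are $v,\ell>0$ such that $\|\nabla H_\lambda\|\ge v$ for all $\lambda$ whenever $\|\theta-\theta(0)\|\le\ell$. The length of the trajectory therefore reaches $\ell$ at a time $t_1$ satisfying

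$$t_1\le\ell/v,\qquad J(t_1)\ge J_1:=v\ell,\qquad1+\|\theta(t_1)\|\le R_1:=1+\|\theta(0)\|+\ell.\tag{13}$$

For (i), take a rational $\beta<1$ with $\beta/(2-\beta)\ge1-\epsilon$. For (ii), take $\beta=5/2$. In both cases $\kappa>0$.

Apply Proposition 3.6 with floor $1$, and choose $\lambda_0\ge1$ so that $C_2\lambda_0^{-\kappa}R_1^\beta<J_1$. Lemma 3.1 with $b=\beta$, together with (2), gives both bounds. The last claim of (i) holds because $H_\lambda\le S$ and $S$ is bounded on balls. ∎

**Proof of Theorem 3.8.**

*Proof of (i).* Since $\sigma'$ is bounded, $S(\theta)\le C(1+\|\theta\|^2)$. For $t_1<t<t_*$, (2) gives

$$\|\theta(t)-\theta(t_1)\|^2\le(t-t_1)J(t)\le C(t-t_1)(1+\|\theta(t)\|^2).$$

If $t_*$ were finite, choosing $t_1$ close to $t_*$ would show that $\theta(t)$ is bounded, which is impossible.

*Proof of (ii).* Let $\bar h(x,\vartheta)$ be the features obtained by replacing $\sigma$ with $z_+$ and deleting the biases after the first layer. By Lemma 3.2(iii), $\bar h(\cdot,\vartheta_0)$ is nondegenerate with probability tending to one. On that event, its pre-activations at the samples are almost surely all nonzero. Both properties persist on a closed ball of some radius $\ell_0$ around $\vartheta_0$.

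By Assumption 2 and induction over layers, uniformly on this ball as $\alpha\to\infty$,

$$\alpha^{-L}h(x_i,\alpha\vartheta)\to\bar h(x_i,\vartheta),\qquad\alpha^{-L}\partial_1h(x_i,\alpha\vartheta)\to\partial_1\bar h(x_i,\vartheta).$$

For large $\alpha$, (13) therefore holds with $v=c\alpha^L$ and $\ell=\ell_0\alpha$. This gives $t_1\le C\alpha^{1-L}$, $J_1\ge c\alpha^{L+1}$ and $R_1\le C\alpha$.

Apply Proposition 3.6 with $D=1$ and $\beta=5/2$, so that $\kappa=0$. Since $L+1>5/2$, we have $J_1>C_2R_1^{5/2}$ for large $\alpha$. Lemma 3.1(i) gives $t_*\le C\alpha^{1-L}$. ∎

### 6.3 Proof in Section 4

**Proof of Theorem 4.1.** Let $q$ be the standard logistic density and $p(x)=q(x-1)$. The scores and their derivatives are bounded, and $f^*$ never vanishes. Fix a smooth $\chi$ supported in $(0,1)$ and equal to $1$ on $[\frac14,\frac34]$. Let $K=n^3$, and let $h(x)$ consist of $h_0=f^*/\|f^*\|_p$ and the pairs

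$$K^{-1}\chi(Kx-j)\,(\cos Kx,\ \sin Kx),\qquad j=0,\dots,K-1 .$$

The $j$-th pair is supported in the cell $(j/K,(j+1)/K)$. The network applies three linear layers to these fixed features:

$$f(x,\theta)=(1+b_1)(1+b_2)\;u\cdot h(x),\qquad\theta=(u,b_1,b_2),\qquad\theta(0)=0 .$$

*Proof of (i).* The cells are disjoint, so $\|h\|$ and $\|h'\|$ are bounded independently of $n$. This gives all the required bounds on $f$, $\partial_xf$ and their parameter derivatives on the unit ball.

The uniform deviations in the assumptions are at most four times the deviations of the sample means of $h'$ and $s_ph$. These are bounded random vectors, so the deviations have expected norm $O(n^{-1/2})$. By the bounded differences inequality, each is $O(\sqrt{\log n/n})$ with probability at least $1-n^{-10}$. The remaining tail conditions hold because the scores are bounded.

The initial NTK is $h_0(x)h_0(x')$ plus a positive semi-definite kernel bounded by $CK^{-2}$. This gives the spectral claims.

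*Proof of (ii).* Two samples share a cell with probability $O(n^2/K)$. Let $\mathcal I$ index the samples lying in the middle half of a cell. With probability tending to one, no cell is shared and $|\mathcal I|\ge cn$.

Let $v$ be the unit vector with entries $|\mathcal I|^{-1/2}(-\sin Kx_i,\cos Kx_i)$ in the cell of $x_i$ for each $i\in\mathcal I$, and zeros elsewhere. Then

$$v\cdot h(x_i)=0\ \text{ for all }i,\qquad v\cdot\sum_ih'(x_i)=|\mathcal I|^{1/2}.$$

For any weight $\lambda(t)$, the flow preserves $b_1=b_2$ and $(1+b_1)^2=1+\|u\|^2$. Hence $y=v\cdot u$ satisfies

$$\dot y=(1+\|u\|^2)\frac{|\mathcal I|^{1/2}}n\ge(1+y^2)\frac{|\mathcal I|^{1/2}}n .$$

So $y(t)\ge\tan(|\mathcal I|^{1/2}t/n)$ and $t_*\le\pi n/(2|\mathcal I|^{1/2})\le C\sqrt n$. As $t\uparrow t_*$ we have $\|u\|\to\infty$. The features are linearly independent in $L^2(p)$, so $\|f\|_p\to\infty$. ∎

## A Additional technical lemmas and proofs

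### A.1 Neurons driven by a nearly constant force

**Lemma A.1.** *Suppose $g_{\bar{\mathbf r}}\not\equiv0$. There is $\eta>0$ with the following property. If an integrable force $\mathbf r$ satisfies (12) for some $s>0$, then there is a compact $W\subset\mathbb R^{d+1}$ such that*

$$\sup\ \frac{\operatorname{vol}(U)\,\Delta^2}{t''-t'}=\infty .$$

*The supremum is over $0\le t'<t''<s$, $\Delta>0$ and open $U\subset W$ for which every solution of (7) starting in $\{0\}\times U$ exists up to $t''$ and has $\|\zeta(t'')-\zeta(t')\|>\Delta$.*

**Proof.** Let $\gamma=1/(D-2)$. Introduce the variables $s-t=se^{-\tau}$ and $\psi(\tau)=(s-t)^\gamma\zeta(t)$. Then (7) becomes

$$\psi'=\nabla G_{\mathbf r}(\psi)-\gamma\psi,\tag{14}$$

and (12) gives $\int_i^{i+1}\|\mathbf r-\bar{\mathbf r}\|\,d\tau\le e\eta$ for every integer $i\ge0$. By scaling we may take $s=1$. Let $\Psi_i$ be the flow map of (14) from $\tau=i$ to $i+1$. Let $\Psi$ be the corresponding map for the constant force $\bar{\mathbf r}$.

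*A block around the fixed points.* Write $G=G_{\bar{\mathbf r}}$, and let $G_*>0$ be its maximum on the unit sphere. Define $\rho_*$ by $DG_*\rho_*^{D-2}=\gamma$. For each maximizer $\omega$, the point $\rho_*\omega$ is an equilibrium under the constant force.

The linearization there is symmetric. Its radial eigenvalue is $\gamma(D-1)-\gamma=1$, and its other eigenvalues are nonpositive because $\omega$ is a maximizer. So the Jacobian of $\Psi$ has norm $e$ at these points.

For small $\epsilon>0$, set $\rho_\pm=(1\pm2\epsilon)^\gamma\rho_*$ and

$$\mathcal C=\{G(\psi)\ge(1-\epsilon)G_*\|\psi\|^D\},\qquad\mathcal K=\mathcal C\cap\{\rho_-\le\|\psi\|\le\rho_+\}.$$

As $\epsilon\to0$, the compact set $\mathcal K$ shrinks to the equilibria above. Being semialgebraic, $G$ has finitely many critical values on the sphere. We can therefore fix $\epsilon$ so that $(1-\epsilon)G_*$ is a regular value, $\rho_+<e^\gamma\rho_-$, and the following hold.

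- (a) The map $\Psi$ is defined on $\mathcal K$, and its Jacobian there has norm less than $e^{1+\gamma}$.
- (b) The image $\Psi(\mathcal K)$ lies in the interior of $\mathcal C$.
- (c) For $\psi\in\mathcal K$, we have $\|\Psi(\psi)\|<\rho_-$ if $\|\psi\|=\rho_-$, and $\|\Psi(\psi)\|>\rho_+$ if $\|\psi\|=\rho_+$.

Property (a) follows by continuity. Property (b) holds because the direction of $\psi$ ascends $G$ on the sphere. Property (c) follows from $(\log\|\psi\|)'=DG(\psi)/\|\psi\|^2-\gamma$ and $(1-\epsilon)(1+2\epsilon)>1$.

By Grönwall's inequality, $\Psi_i\to\Psi$ in $C^1$ on $\mathcal K$ as $\eta\to0$, uniformly in $i$ and $\mathbf r$. Hence (a)–(c) hold for every $\Psi_i$ when $\eta$ is small.

*Entering the block.* Let $w_*$ maximize $\|g_{\bar{\mathbf r}}\|$ on the unit sphere, with value $g_*$. Put $a_*=g_{\bar{\mathbf r}}(w_*)/g_*$. Under the constant force, the solution of (7) from $(0,zw_*)$ is $(y_1a_*,y_2w_*)$, where

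$$y_2^2=z^2+ky_1^2,\qquad\dot y_1=g_*(z^2+ky_1^2)^{k/2}.$$

It blows up at time $cz^{-(D-2)}$. As $\|\zeta\|/z\to\infty$, its direction tends to the one with $y_2^2=ky_1^2$, which maximizes $G$ on the sphere.

Fix a large integer $i_0$. As $z$ increases from $0$ to the value that blows up at time $1-e^{-i_0}$, the norm $\|\psi(i_0)\|$ runs continuously from $0$ to $\infty$. These values of $z$ are bounded independently of $i_0$. Since $\|\zeta\|=e^{\gamma i_0}\|\psi(i_0)\|$, the point $\psi(i_0)$ is interior to $\mathcal C$ whenever its norm is at least $\rho_-/2$.

So there is a compact interval of positive $z$ on which $\psi(i_0)$ stays interior to $\mathcal C$ and passes from norm below $\rho_-$ to norm above $\rho_+$. This persists when $\eta$ is small and $w_*$ is replaced by any unit vector $w$ in a small spherical cap around it. Let $W$ be a closed ball containing all these points $zw$ in its interior.

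*Counting the neurons that remain.* Call a curve in $\mathcal K$ *crossing* if it joins the spheres of radii $\rho_-$ and $\rho_+$. By (b) and (c), the image of a crossing curve under $\Psi_i$ contains a crossing curve.

Hence, for each $w$ in the cap and each $N\ge1$, there is an interval of $z$ on which $\psi(i)\in\mathcal K$ for $i_0\le i\le i_0+N$, and on which $z\mapsto\psi(i_0+N)$ is crossing. This last curve has length at least $\rho_+-\rho_-$. By (a), the interval has length at least $ce^{-(1+\gamma)N}$.

Let $t'$ and $t''$ correspond to $\tau=i_0+N-1$ and $\tau=i_0+N$, so that $t''-t'\le Ce^{-N}$. Since $\rho_+<e^\gamma\rho_-$, the solutions just found satisfy

$$\|\zeta(t'')\|-\|\zeta(t')\|>\Delta:=ce^{\gamma N}.$$

Let $U$ be the open set of interior points of $W$ whose solutions exist up to $t''$ and satisfy this inequality. Integration in polar coordinates gives $\operatorname{vol}(U)\ge ce^{-(1+\gamma)N}$. Therefore

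$$\operatorname{vol}(U)\,\Delta^2/(t''-t')\ge ce^{\gamma N},$$

which is unbounded in $N$. ∎

### A.2 Proof of Lemma 3.2

Let $y_i$ be the input of a layer at $x_i$, with a coordinate $1$ appended if the layer has a bias. Let $y_i'$ be its derivative $\partial_1$. Suppose that the $y_i$ are nonzero and pairwise non-parallel, and that $y_i'\notin\mathbb Ry_i$ for some $i$. This holds in the first layer, where $y_i=\tilde x_i$. It also holds after any nondegenerate layer.

We claim that

$$\Phi(w)=\Big(\sum_i(w\cdot y_i')\,\sigma'(w\cdot y_i),\ \sigma(w\cdot y_1),\dots,\sigma(w\cdot y_n)\Big)$$

does not lie in a fixed proper subspace of $\mathbb R^{n+1}$ for almost every $w$. Otherwise, for some nonzero $(c_0,\dots,c_n)$, the functions

$$\phi_i(w)=c_0(w\cdot y_i')\,\sigma'(w\cdot y_i)+c_i\,\sigma(w\cdot y_i)$$

sum to zero. The Fourier transform of the tempered distribution $\phi_i$ is supported on the line $\mathbb Ry_i$. These lines meet only at the origin, so each $\phi_i$ is a polynomial.

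Choose $i$ with $y_i'\notin\mathbb Ry_i$, and differentiate $\phi_i$ in a direction orthogonal to $y_i$ but not to $y_i'$. This shows that $c_0\sigma'$ is a polynomial, so $c_0=0$. Then each $c_i\sigma$ is a polynomial, so each $c_i=0$. This proves the claim.

A layer is nondegenerate exactly when the vectors $\Phi(w_j)$ of its neurons span $\mathbb R^{n+1}$. Part (i) follows.

For analytic $\sigma$, the preimage under $\Phi$ of any proper subspace has measure zero. So $n+1$ independent neurons span almost surely, and (ii) follows by induction over layers.

For (iii), the law of $\Phi(w)$ depends only on the Gram matrix of $(y_i,y_i')_{i\le n}$. By homogeneity we may normalize this matrix by the width. The second moments of $((w\cdot y_i)_+,\ \mathbf 1_{w\cdot y_i>0}\,w\cdot y_i')_{i\le n}$ depend continuously on it wherever all $y_i\ne0$. By the law of large numbers, the normalized Gram matrices therefore converge in probability, layer by layer.

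Apply the claim to vectors realizing each limit. By induction, the limiting Gram matrix of the $n+1$ vectors that define nondegeneracy is nonsingular at every layer. This proves (iii). ∎
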